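# Equilibrium Uniqueness without Diagonal Dominance in an Integrated Spectrum and Information Market with Moderate Positive Externality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a database-assisted TV white space network, a database that sells channel information competes with a spectrum licensee that leases channels and pays the database a commission. Luo, Gao, and Huang proved that competition in market shares has a unique equilibrium under two hypotheses: a bound on the positive network externality and a dominant diagonal condition. We show that either hypothesis suffices alone, the first taken in its price-free form. Each implies one first-order inequality, which gives uniqueness for all costs and whose constant is best possible. We then study competition in prices, which is a different game. Under the externality bound, it has at most one pure equilibrium in which both sellers have customers, for every wholesale commission and every revenue share $\delta\le 3/4$. Uniqueness can fail for $\delta$ near $1$. Existence can also fail, and we prove it under additional curvature and cost conditions. Finally, if the externality bound holds and the database's unit cost is at most the licensee's, then the licensee's share at every price equilibrium is below $1/\sqrt{2-\delta}$. This bound is sharp.

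## I. Introduction

### A. Background

A geo-location database tells unlicensed devices which TV channels they may use. It can earn revenue by selling information about the quality of the shared channels, and by hosting a market in which a licensee leases exclusive channels. The two services compete for the same users. The shared channels become congested as they attract users, while the information improves as it attracts subscribers.

Luo, Gao, and Huang [1] modeled this market in three stages. The sellers agree on a commission in Stage I and compete in Stage II, and users subscribe in Stage III. The commission is either a fraction $\delta$ of the licensee's profit (revenue sharing scheme, RSS) or a fee $w$ per lease (wholesale pricing scheme, WPS). Bargaining in Stage I relies on a definite prediction for Stage II, so uniqueness in Stage II is the central question.

The main result of [1] (Theorems 2 and 3 there) concerns the *market share competition game* (MSCG). Its equilibrium is unique under a standing bound on the positive externality together with a dominant diagonal condition. Proposition 2 of [1] transfers this equilibrium, in which the licensee serves less than half of the users, to the *price competition game* (PCG). We show that the hypotheses can be weakened considerably. We also show that the transfer is invalid, so the PCG needs its own analysis.

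### B. Contributions

Our results use a family of conditions $\mathrm C(\chi)$, defined in (3), which weaken as $\chi$ decreases. Condition $\mathrm C(1)$ is the price-free form of the externality bound of [1]. All equilibria are in pure strategies, and $\delta=0$ under WPS.

- *Market Share Equilibrium (Theorem 1).* The MSCG has exactly one equilibrium under $\mathrm C((1+\delta)/4)$, and no smaller constant works. This condition follows from $\mathrm C(1)$ alone, and from diagonal dominance alone. If information is costless to provide and $\delta\le1/2$, no such condition is needed. The threshold $1/2$ is also sharp.

- *Uniqueness of Price Equilibrium (Theorem 2).* Under $\mathrm C(1)$, the PCG has at most one equilibrium in which both sellers have customers, for every $w$ and for every $\delta\le3/4$. We assume no quasi-concavity, supermodularity, or diagonal dominance. Some restriction on $\delta$ is necessary.

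- *Existence of Price Equilibrium (Theorem 3).* The PCG may have no equilibrium even when all hypotheses of [1] hold. We give explicit curvature and cost conditions under which it has one.

- *The Licensee's Market Share (Theorem 4).* Under $\mathrm C(1)$, if the database's unit cost is at most the licensee's, the sharp upper bound on the licensee's share in the PCG is $1/\sqrt{2-\delta}$.

Section II reviews related work and Section III gives the model. Section IV derives the demand. Sections V and VI treat the two games, and Section VII concludes. Detailed proofs are in the Appendix.

## II. Related Work

The integrated market was introduced in [2] and developed in [1]. To our knowledge, the dominant diagonal conditions of these papers are the best previous uniqueness criteria for its Stage II. The passage from prices to shares is also used in [3]. Ren *et al.* [4] studied a related duopoly with congestion only. They distinguished the two games, noted the difficulty of finding primitive conditions for a price equilibrium, and analyzed the share game. Like these authors, we use market shares as coordinates.

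The difference between price and quantity competition is classical; see Singh and Vives [5]. Without externalities or commission, the PCG is the standard vertically differentiated duopoly [6], which Benassi *et al.* [7] studied for non-uniform types. Baake and Boom [8] added a linear network benefit that does not depend on the user's type. Here both externalities are nonlinear and multiply the type, and one seller earns from the other's sales.

General results on price equilibria usually rest on generalized concavity of demand [9], or on supermodularity and diagonal dominance [10], [11]. The recent uniqueness result of Chen *et al.* [12] likewise assumes a dominance condition on marginal revenues. Our proof for the PCG compares two equilibria directly. It borrows the increasing differences argument of [10], but applies it only between the two equilibria, with each seller's problem parametrized by the *other* seller's share. Our non-existence example uses undercutting, in the spirit of d'Aspremont *et al.* [13].

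## III. System Model

### A. Users and Sellers

We use the model of [1]. A unit mass of users has types $\theta$ uniform on $[0,1]$. Let $x$, $y$, and $z$ be the shares of the leasing, advanced (information), and free basic services. Let $u=1-x=y+z$ be the share on the unlicensed channels. The set of states is $\Omega=\{(u,y):0\le y\le u\le1\}$.

At prices $p_L,p_A\ge0$, the three services give a user the payoffs
$$\theta L-p_L,\qquad \theta\,(f(u)+g(y))-p_A,\qquad \theta f(u).$$

**Assumption 1.** The functions $f$ and $g$ are twice continuously differentiable on $[0,1]$. The function $f$ is non-negative, non-increasing, and convex. The function $g$ is positive, non-decreasing, and concave. Moreover, $L>f(u)+g(y)$ on $\Omega$.

These are Assumptions 1–3 of [1], with the second derivatives that its uniqueness theorems use. They hold throughout. Put
$$H(u)=L-f(u),\quad P(u)=uH(u),\quad Q=P',\quad G(y)=yg(y),\quad \sigma=g'(0)/g(0).$$
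Thus $H$ is non-decreasing and concave, and $Q'\le2H'$. Unless shown otherwise, $f,H,P,Q$ are evaluated at $u$, and $g,G$ at $y$.

The unit costs are $c_L,c_A\ge0$. Under RSS we have $\delta\in[0,1)$ and $w=0$. (At $\delta=1$ the licensee's payoff vanishes identically.) Under WPS we have $w\ge0$ and $\delta=0$. Write
$$c=c_L+w,\qquad m=p_L-c,\qquad \tau=w+\delta m.$$
The payoffs of the licensee and the database are
$$\Pi^{\rm SL}=(1-\delta)\,m\,x,\qquad \Pi^{\rm DB}=(p_A-c_A)\,y+\tau x. \tag{1}$$

Users sort themselves by type. Writing out the conditions of the marginal users, a state is a *market equilibrium* in the sense of [1] exactly when
$$
\begin{aligned}
p_L&\ge P(u)-G(y), &&\text{with equality if } x>0,\\
p_A&\ge z\,g(y), &&\text{with equality if } y>0.
\end{aligned}\tag{2}
$$

### B. The Two Games

**Definition 1.** In the MSCG, the licensee chooses $x\in[0,1]$, the database chooses $y\in[0,1]$, and prices are given by equality in (2). In the PCG, the sellers choose $p_L,p_A\ge0$, and shares are given by the market equilibrium. An equilibrium of either game is *active* if $x,y>0$.

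### C. Conditions on the Externalities

For $\chi\ge0$, define the condition
$$\mathrm C(\chi):\qquad \frac{g'(y)}{g(y)}+\chi\,\frac{g(y)}{H(u)}\le1\quad\text{on }\Omega. \tag{3}$$

The standing hypothesis of [1] for Stage II is $\kappa\max_\Omega \frac{g'}{g}\frac{H}{H-g}\le1$, where $\kappa$ depends on the prices and $\kappa\ge p_A/g(0)$. With $\kappa=1$, this is $\mathrm C(1)$. Hence that hypothesis implies $\mathrm C(1)$ once it is imposed for information prices up to $g(0)$.

The second hypothesis of [1] is diagonal dominance in the MSCG:
$$\partial_{xx}\Pi^{\rm SL}\le\partial_{xy}\Pi^{\rm SL},\qquad \partial_{yy}\Pi^{\rm DB}\le\partial_{xy}\Pi^{\rm DB}\qquad\text{on }\Omega. \tag{4}$$
At $x=y=0$, the second inequality reads $\sigma\le(1-\delta)/2$. Since $g'/g\le\sigma$ and $g<H$, the weaker inequality $\sigma\le(3-\delta)/4$ already implies $\mathrm C((1+\delta)/4)$.

## IV. Stage III – Market Equilibrium

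This section records the properties of demand that we need. Let
$$r=\frac{g'}{g},\qquad e=yr,\qquad \alpha=\frac{G'}{Q},\qquad \beta=1-zr.$$
By concavity, $r$ is non-increasing and $0\le e\le1$. Also $G'=g(1+e)$. Where both relations in (2) are equalities,
$$dp_L/Q=du-\alpha\,dy,\qquad dp_A/g=du-\beta\,dy. \tag{5}$$
Under $\mathrm C(1)$ we have $r<1$, so $\beta>0$. We then define
$$t=r/\beta,\qquad K=G'/\beta=g\,(1+ut),$$
so that $\beta-\alpha=\beta(Q-K)/Q$.

**Lemma 1 (Demand).** Suppose $\mathrm C(1)$ holds, and let $\Delta(y)=H(y)-g(y)>0$. On $\Omega$,
$$H-K\ \ge\ H(u)-H(y)+x\,\Delta(y)\ \ge\ x\,(H-g). \tag{6}$$
If $x>0$, then $K<H$, $Q-K>2zH'$, and $\alpha<\beta\le1$. Every price pair has exactly one market equilibrium. It is continuous in the prices, and $u$ is non-decreasing in $p_L$ and non-increasing in $p_A$.

The proof is in Appendix A. In particular, the PCG is well defined under $\mathrm C(1)$.

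## V. Stage II – Market Share Competition Game Equilibrium

**Theorem 1 (Existence and Uniqueness of Market Share Equilibrium).** The MSCG has exactly one equilibrium if either

(a) $\mathrm C((1+\delta)/4)$ holds, or

(b) $\delta\le1/2$ and $c_A\,g'(0)\le\frac{3-\delta}{4}\,g(0)^2$.

Conversely, for every $\delta\in[0,1)$ and $0\le\chi<(1+\delta)/4$, some market satisfying $\mathrm C(\chi)$ has at least three equilibria. For every $\delta\in(1/2,1)$, some market with $c_A=0$ has at least three equilibria.

The proof is in Appendix B. By Section III-C, part (a) contains the MSCG uniqueness statements of [1, Theorems 2 and 3] and needs only one of their two hypotheses. Part (b) shows that when information is cheap to provide and $\delta\le1/2$, even a strong positive externality cannot create several equilibria.

## VI. Stage II – Price Competition Game Equilibrium

### A. First-Order Conditions

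**Lemma 2.** Suppose $\mathrm C(1)$ holds. Every price equilibrium with $x>0$ satisfies $u>0$ and
$$m\ge x\,(Q-K)>0, \tag{7}$$
$$zg-c_A\le G\,(\beta-\alpha)+\tau\alpha. \tag{8}$$
If it is active, then $m=x(Q-K)$, equality holds in (8), $p_A>c_A$, and $z>0$.

The proof is in Appendix C.

**Proposition 1 (The Games Differ).** Under $\mathrm C(1)$, the prices of an active MSCG equilibrium never form a price equilibrium.

*Proof.* The licensee's first-order condition in the MSCG is $m=xQ$. Lemma 2 requires $m=x(Q-K)$, and $K>0$. ∎

Thus Proposition 2 of [1] does not hold. Prices and shares determine each other, but a deviation at a fixed rival price differs from a deviation at a fixed rival share.

### B. Uniqueness

**Theorem 2 (Uniqueness of Active Price Equilibrium).** Suppose $\mathrm C(1)$ holds. Under WPS with any $w\ge0$, and under RSS with
$$\delta\le\max\{3/4,\ 1-2\sigma\},$$
the PCG has at most one active equilibrium. On the other hand, there is a market satisfying $\mathrm C(1)$ that has at least two active price equilibria for all $\delta<1$ close enough to $1$.

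*Proof Sketch.* Compare two active equilibria. If the prices move in opposite directions, the first-order conditions are inconsistent. If both prices rise, the licensee's optimality forces $x$ to rise, while the database's optimality forbids this. See Appendix D, and Appendix G for the example. ∎

Since (4) implies $\delta\le1-2\sigma$, Theorem 2 covers every market satisfying both $\mathrm C(1)$ and (4).

### C. Existence

**Theorem 3 (Existence of Price Equilibrium).**

(a) Suppose $\mathrm C(1)$ holds, $c<H(1)-g(1)$, and $c_A/g(0)\le c_L/H(1)$. Then every price equilibrium is active.

(b) Suppose $uf(u)$ is concave, $c_L+3w<H(1)$, and
$$\frac{2g'}{g}+\frac{g+|f'|+|g''|/2}{H}<1\quad\text{on }\Omega. \tag{9}$$
Then $\mathrm C(1)$ holds and a price equilibrium exists.

(c) Some market with constant $g$, affine $f$, zero costs, and zero commission satisfies (4) and has no price equilibrium.

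The proof is in Appendix E. Under the hypotheses of (a), (b), and Theorem 2, the PCG has exactly one equilibrium. An example is $L=6$, $f(u)=1-u$, $g(y)=1+y/4$, $c_L=0.9$, $c_A=0.1$, with any $\delta\le3/4$ or any $w\le1.5$.

### D. The Licensee's Market Share

With constant qualities, zero costs, and zero commission, the classical price equilibrium [6] has $x=2H/(4H-g)\in(1/2,2/3)$. So the bound $1/2$ of [1] does not carry over to the PCG. The next theorem gives the bound that does hold.

**Theorem 4 (Boundary of Price Equilibrium).** Suppose $\mathrm C(1)$ holds and $c_A\le c_L$. Then every price equilibrium satisfies
$$x<\frac1{\sqrt{2-\delta}}.$$
For each $\delta\in[0,1)$, no smaller constant works, even when $c_L=c_A=w=0$.

The proof is in Appendices F and G. Under these hypotheses and WPS, the licensee therefore serves fewer than $71\%$ of the users. Appendix G also shows that without the cost hypothesis its share can approach $1$.

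## VII. Conclusion

We replaced the two uniqueness hypotheses of [1] for market share competition by one weaker inequality with a sharp constant. For price competition under $\mathrm C(1)$, we proved that there is at most one active equilibrium under WPS and under RSS with $\delta\le3/4$. When $c_A\le c_L$, we also found the sharp bound on the licensee's share.

Several questions remain. We do not claim that the threshold $3/4$ or the existence conditions are optimal. We have not treated mixed equilibria, or price competition when $\mathrm C(1)$ fails. It would also be useful to redo the Stage I bargaining with the payoffs of the PCG.

## Appendix

We use two auxiliary functions throughout:
$$R(u)=(1-u)(P(u)-c),\qquad M(y)=y+\frac{G+c_A}{G'}.$$
Since $Q'\le2H'$ and $G''\le2g'$,
$$R''=-2Q+xQ'\le-2H+2(x-u)H', \tag{10}$$
$$M'=2-\frac{(G+c_A)G''}{G'^2}\ \ge\ 2-\frac{2(G+c_A)\,g'}{G'^2}. \tag{11}$$
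We drop the positive factor $1-\delta$ from the licensee's payoff.

### A. Proof for Lemma 1

Condition $\mathrm C(1)$ at the state $(y,y)$ gives $gr/(1-r)\le\Delta(y)$. Since $t\le r/(1-r)$, we get $K\le g+u\Delta=H(y)-x\Delta$. This yields (6). The inequalities for $x>0$ follow from $H(u)-H(y)\ge zH'$, $Q=H+uH'$, and $u\ge z$.

Fix $p_A$. The function $y\mapsto(u-y)g(y)$ has derivative $-g\beta<0$ and vanishes at $y=u$. So the second line of (2) determines $y=Y(u,p_A)\in[0,u]$. The function $Y$ is continuous and non-increasing in $p_A$. It vanishes for $u\le p_A/g(0)$, and $Y_u=1/\beta$ for larger $u$.

Put $\ell(u)=P(u)-G(Y(u,p_A))$. Then $\ell(0)=0$ and
$$\ell'=Q\ \text{ for } u<p_A/g(0),\qquad \ell'=Q-K\ \text{ for } u>p_A/g(0). \tag{12}$$
Hence $\ell$ is strictly increasing, and the first line of (2) has the unique solution $u=\ell^{-1}(\min\{p_L,\ell(1)\})$. Continuity and monotonicity follow, since $\ell$ is jointly continuous and non-decreasing in $p_A$. ∎

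### B. Proof for Theorem 1

Let $k=1+\delta$.

*Existence.* We repeat the argument of [1]. A game with compact intervals as strategy sets and continuous payoffs with increasing differences has a pure equilibrium [10]. In the variables $(u,y)$, the cross derivatives of the two payoffs are $G'>0$ and $kG'>0$.

*Reduction to one variable.* The licensee's marginal payoff in $u$ is
$$R'+G=(1-2u)H+uxH'+c+G.$$
It is positive for $u<1/2$, and $R''\le-2H$ on $[1/2,1]$ by (10). So the licensee has a unique best response $U(y)\in[1/2,1]$, and
$$0\le U(y')-U(y)\le\frac{G(y')-G(y)}{2H(U(y))}\qquad(y<y'). \tag{13}$$

The database's marginal payoff in $y$ is $G'\,(1-kx-M(y))$. Define
$$Z(y)=M(y)-1+k\,(1-U(y)).$$
Since $M(1)>1$, we have $Z(1)>0$. Every equilibrium therefore satisfies $u=U(y)$ and $Z(y)\ge0$, with equality if $y>0$.

*Uniqueness.* Consider any $y>0$ with $Z(y)\le0$. Then $y<M(y)\le U(y)\le1$, so $(U(y),y)\in\Omega$. At this state put $a=kg/(4H)<1/2$. We claim that
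$$M'>2a(1+e)=\frac{kG'}{2H}. \tag{14}$$

In case (a), we have $(G+c_A)/G'\le1-y$ and $1-r\ge a$. By (11),
$$M'\ge\frac{2(1-r+2e)}{1+e}.$$
If $e>0$, then (14) follows from $a+2e>a(1+e)^2$. If $e=0$, then $r=0$ and $M'\ge2>2a$.

In case (b), put $a_0=k/4$, so that $a<a_0\le3/8$. Concavity gives $g(0)\le g\,(1-e)$, and hence $c_Ag'/g^2\le(1-a_0)(1-e)^2$. By (11),
$$
\begin{aligned}
\tfrac12(1+e)^2M'&\ge(1+e)^2-e-(1-a_0)(1-e)^2\\
&=a_0(1+e)^3+e\,[\,3-a_0(5+2e+e^2)\,]\ \ge\ a_0(1+e)^3.
\end{aligned}
$$
This again gives (14).

By (13), (14), and continuity, $Z$ is strictly increasing near every $y>0$ with $Z(y)\le0$. Suppose two equilibria have $y_1<y_2$. Then $Z(y_1)\ge0=Z(y_2)$. So $Z$ attains its minimum over $[y_1,y_2]$ at some $y>y_1$ with $Z(y)\le0$. But $Z$ is smaller just to the left of this point, a contradiction.

*Sharpness of the constant in (a).* Take $H\equiv4$ and $g=1+\sigma y$, with $1-k/16<\sigma<1-\chi/4$. The expression $\sigma/g+\chi g/4$ decreases in $g\in[1,2]$, so $\mathrm C(\chi)$ holds. Since $\sigma<1$, the database's payoff is strictly concave in $y$. Hence the necessary conditions above are also sufficient.

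For small $x_0>0$, take $c=4(1-2x_0)$ and $c_A=1-kx_0$. Then $U(0)=1-x_0$, $Z(0)=0$, and
$$Z'(0)=2-2\sigma c_A-k/8<0.$$
After a small increase of $c_A$, the function $Z$ is positive at $0$ and at $1$ and negative somewhere between. The point $y=0$ and two zeros of $Z$ give three equilibria.

*Sharpness of $1/2$ in (b).* Let $k>3/2$, $c_A=0$, and $H\equiv1/2+2\eta$ for small $\eta>0$. Let $g=\eta+y$ on $[0,1/2]$, and extend it to a non-decreasing concave $C^2$ function with $g(1)<H$. By (11), $M'\ge2-2e/(1+e)^2>0$. So the database's payoff is single-peaked, and every zero of $Z$ gives an equilibrium.

Put $x_0=(1-M(1/2))/k$ and $c=(1-2x_0)H-G(1/2)$. Then $Z(1/2)=0$. As $\eta\to0$,
$$x_0\to\frac1{4k},\qquad c\to\frac14-\frac1{4k}>0,\qquad Z'(1/2)\to\frac32-k<0.$$
Since $Z(0)<0<Z(1)$, there are at least three zeros. ∎

### C. Proof for Lemma 2

At fixed $p_A$, the licensee chooses $u$ and earns $(1-u)(\ell(u)-c)$. Raising $u$ must not be profitable, so (12) gives (7). In particular $p_L>0$, and hence $u>0$.

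At fixed $p_L$, the database moves along the curve $P(u)-G(y)=p_L$, on which $du/dy=\alpha$, by charging $zg$. Its payoff $zG-c_Ay+\tau x$ has derivative in $y$ equal to
$$zg-c_A-G(\beta-\alpha)-\tau\alpha=G'\,\Psi,\qquad\text{where}\quad \Psi=u-M-v,\quad v=\frac{\tau-G}{Q}. \tag{15}$$
If $z>0$, the database can raise $y$, which gives (8). If $z=0$, then $y=u>0$ and (8) holds strictly.

If $y>0$, both sellers can also move in the opposite direction, which gives the reverse inequalities. Equality in (8) yields $p_A=zg>c_A$, and so $z>0$. ∎

### D. Proof for Theorem 2: Uniqueness

We regard $\Psi$ as a function of the state, with $p_L=P-G$ inside $\tau$.

**Lemma 3.** Suppose $\mathrm C(1)$ holds. At a state with $x>0$, $\Psi=0$, and $v\ge0$, we have $d\Psi/dy<0$ in every direction with $s=du/dy\in[\alpha,\beta]$.

*Proof.* The equation $\Psi=0$ says $(G+c_A)/G'=z-v$. Hence $v\le z$, and (11) gives $M'\ge2-2zr=2\beta$. By (5), $d\tau/dy\ge0$. Therefore
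$$\frac{d\Psi}{dy}\le s-M'+\alpha+\frac{vsQ'}{Q}\le\alpha-\beta+\frac{2z\beta H'}{Q}=-\frac{\beta}{Q}\,(Q-K-2zH').$$
This is negative by Lemma 1. ∎

Let $E_1$ and $E_2$ be distinct active equilibria, and let subscripts denote values at them. After relabeling, one of the following two cases holds.

#### Case I: $p_{L1}\le p_{L2}$ and $p_{A1}\ge p_{A2}$

Move the prices along the segment from $E_1$ to $E_2$. By Lemma 1, $u\le u_2<1$ throughout. While $y>0$, equation (5) gives
$$dy=\frac{dp_L/Q-dp_A/g}{\beta-\alpha}>0,\qquad \frac{du}{dy}\in[\alpha,\beta].$$
So $y$ stays positive, $y$ and $u$ increase strictly, and $m$ and $\tau$ do not decrease.

Suppose first that $G_2<\tau_1$. Then $v>0$ on the whole segment. By Lemma 3, $\Psi$ has a negative derivative at each of its zeros there, so it has at most one zero. But it vanishes at both ends, a contradiction.

Suppose next that $G_2\ge\tau_1$. We use the licensee's condition to eliminate $Q$ from the database's condition. Put $S=x(1+ut)=xK/g$ and $\mu=m/S>0$. At an active equilibrium $xQ=m+gS$, so $\alpha=\beta g/(g+\mu)$. Equality in (8) becomes
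$$\frac{p_A-c_A}{\beta}=\Phi(g,y,\tau,\mu),\qquad\text{where}\quad \Phi(g,y,\tau,\mu)=\frac{g\,(y\mu+\tau)}{g+\mu}. \tag{16}$$

Neither $z=p_A/g$ nor $r$ is larger at $E_2$ than at $E_1$. So $\beta_2\ge\beta_1$ and $t_2\le t_1$, and the left side of (16) is no larger at $E_2$.

For $u\ge u_1$, the function $(1-u)(1+ut_1)$ has derivative $-1+(1-2u)t_1\le0$, because $t_1\le1/(1-z_1)$ and $1-2u\le1-z_1$. Hence $S_2\le S_1$ and $\mu_2\ge\mu_1$.

The function $\Phi$ increases in each of $g$, $y$, and $\tau$, and $\Phi_\mu$ has the sign of $gy-\tau$. Therefore
$$\Phi(g_1,y_1,\tau_1,\mu_1)<\Phi(g_2,y_2,\tau_1,\mu_1)\le\Phi(g_2,y_2,\tau_1,\mu_2)\le\Phi(g_2,y_2,\tau_2,\mu_2).$$
This contradicts (16).

#### Case II: $p_{L1}<p_{L2}$ and $p_{A1}<p_{A2}$

*Step 1: $R''\le-H$ on $[u_1,1]$.* By (10), it suffices to show $2(1-2u)H'\le H$ there. Since $H'/H$ is non-negative and non-increasing, it suffices to check this at $E_1$. There we have
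$$uH-G=p_L\ge m=x(Q-K).$$

If $u\ge1/3$, then $Q-K\ge uH'$ gives $H\ge xH'\ge2(x-u)H'$.

If $u<1/3$, put $b=H(u)-H(y)\ge zH'$. By (6),
$$zH+yb+y\Delta=uH-G\ \ge\ xuH'+xb+x^2\Delta.$$
Since $y<1/3<x^2$, we get $zH\ge xuH'+(x-y)b\ge(2x-y)zH'$. Dividing by $z>0$ gives $H\ge2(x-u)H'$.

*Step 2: $y_2\le y_1$.* Suppose $y_1<y_2$. For $(y,p)\in[y_1,y_2]\times[p_{A1},p_{A2}]$, put $u=y+p/g(y)$. Since $p\le p_{A2}\le u_2\,g(0)$, we have $z=p/g<1$, and so $u_y=\beta>0$. Thus $u$ increases in both variables and stays in $[u_1,u_2]$.

Against the information price $p$, the licensee can reach this state and earn $V(y,p)=R(u)-(1-u)G$. We have
$$V_p=\frac{R'(u)+G}{g}.$$
By Step 1 and Lemma 1, the numerator has $y$-derivative $\beta(R''+K)<0$. At $y=y_2$ it is at least $R'(u_2)+G_2=x_2K_2>0$. As $g$ is non-decreasing, $V_p(y_1,p)>V_p(y_2,p)$. Integrating in $p$ gives
$$V(y_1,p_{A2})-V(y_2,p_{A2})>V(y_1,p_{A1})-V(y_2,p_{A1})\ge0.$$
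This contradicts the licensee's optimality at $E_2$.

*Step 3: $u_2<u_1$.* The function $F=R'(u)+G-xK$ vanishes at both equilibria. Suppose $u_2\ge u_1$, and consider the rectangle $[u_1,u_2]\times[y_2,y_1]\subset\Omega$.

The slope $\beta$ is non-increasing in $u$ and non-decreasing in $y$. From $K=G'/\beta=g+ug'/\beta$ we get $K_u\ge0$ and $K_y\le g'$. Hence
$$F_u\le R''+K<0,\qquad F_y\ge G'-xg'>0.$$
The two states are distinct, so $F(E_2)<F(E_1)$, a contradiction.

*Step 4: the database has a profitable deviation.* For $(u,p)\in[u_2,u_1]\times[p_{L1},p_{L2}]$, define $y\in[y_2,y_1]$ by $G(y)=P(u)-p$. Start from the corner $(u_1,p_{L1})$. By (5) and $\alpha<\beta$, lowering $u$ or raising $p$ increases $zg$. So all these states lie in $\Omega$ and satisfy $zg\ge p_{A1}>c_A$.

Against the leasing price $p$, the database can reach this state and earn
$$J(u,p)=(u-y)G-c_Ay+\big(w+\delta(p-c)\big)(1-u).$$
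Differentiating,
$$J_p=M(y)-u+\delta(1-u),\qquad J_{pu}=M'/\alpha-(1+\delta).$$
Since $G+c_A\le ug\le g$, inequality (11) and $\mathrm C(1)$ give
$$M'\ge2-\frac{2r}{(1+e)^2},\qquad \alpha\le(1+e)(1-r),\qquad 0\le e\le r<1. \tag{17}$$

We claim that $J_{pu}>0$. If $\delta\le1-2\sigma$, then $e\le(1-\delta)/2$ and $(1+\delta)(1+e)<2$. Hence $M'\ge2(1-r)>(1+\delta)\alpha$.

If $\delta\le3/4$, fix $e$ and consider $2-2r/(1+e)^2-\frac74(1+e)(1-r)$, which is affine in $r$. It is non-negative at $r=1$. At $r=e$ it equals
$$\frac{1-6e+8e^2+14e^3+7e^4}{4(1+e)^2}.$$
For $e<1/4$ the numerator is at least $(1-2e)(1-4e)>0$. For $e\ge1/4$ it exceeds $(1-3e)^2$. So the affine function is positive on $[e,1)$, and the claim follows from (17).

Since $J_{pu}>0$,
$$J(u_1,p_{L2})-J(u_2,p_{L2})>J(u_1,p_{L1})-J(u_2,p_{L1})\ge0.$$
This contradicts the database's optimality at $E_2$. ∎

### E. Proof for Theorem 3

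*Part (a).* Since $\ell(1)\ge H(1)-g(1)>c$, the licensee can always earn a positive profit. So $x>0$ at every equilibrium. Suppose $y=0$. Then $0\le\tau<w+m=uH-c_L$, and (8) gives
$$u-\frac{c_A}{g(0)}\le\frac{\tau}{Q}<u-\frac{c_L}{H(1)}.$$
This contradicts the hypothesis.

*Part (b).* Condition (9) implies $\mathrm C(1)$ and $r<1/2$. Concavity of $uf(u)$ means that $P$ is convex. We construct continuous best responses for both sellers.

Consider first the licensee's payoff $V(u)=(1-u)(\ell(u)-c)$, for which $V''=x\ell''-2\ell'$. Where $Y=0$, we have $V''\le2H'-2H<0$. Where $Y>0$, differentiation at fixed $p_A$ gives
$$\frac{dK}{du}=2gt-2uzgt^3+\frac{ug''}{\beta^3}.$$
Here $\beta\ge(1+x)/2$ and $t\le2r\le1$. Also $xu\le\beta^3$, because
$$(1+x)^3-8x(1-x)=1-5x+11x^2+x^3>0.$$
Hence $x\ell''\le2H'+|g''|$ and $\ell'\ge H-g-2g'$. By (9) and $g<H$, we get $V''<0$.

By (12), $V'$ jumps downward where the two pieces meet. So $V$ is strictly concave, and its maximizer $u^*$ is continuous in $p_A$. If $\ell(u^*)<c$, then $u^*=1$ and the price $c$ is also optimal. Thus $b_L(p_A)=\max\{c,\ell(u^*)\}$ is a continuous best response.

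If $u^*>0$, optimality from the left and convexity of $P$ give
$$\ell(u^*)-c\le xQ\le P(1)-P(u^*)\le H(1)-\ell(u^*).$$
So $b_L$ takes its values in $I=[\,c,\ (H(1)+c)/2\,]$.

Now fix $p_L\in I$. Under either scheme $0\le\tau\le H(1)-p_L$; under WPS this uses $c_L+3w<H(1)$. The database chooses $y$ between $0$ and its demand at $p_A=0$, with
$$u=P^{-1}\big(\min\{p_L+G(y),H(1)\}\big).$$
Its marginal payoff is $G'\Psi$ while $u<1$, and $G'(1-M)$ once $u=1$. We check that this changes sign at most once, from positive to negative.

- At a zero of $\Psi$ with $v\ge0$, Lemma 3 gives $d\Psi/dy<0$.
- At a zero of $\Psi$ with $v<0$, identity (15) gives $c_A\le zg$, so $M'\ge2(1-r)$ by (11). Since $Q'\ge0$, we get $d\Psi/dy\le2\alpha-M'\le2(g/H+2r-1)<0$.
- At a zero of $1-M$, inequality (11) gives $M'\ge2(1-r)>0$.
- Where $u$ reaches $1$, we have $G=H(1)-p_L\ge\tau$. So $\Psi\ge1-M$, and the marginal payoff does not jump upward.

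The optimal $y$ is therefore unique, and it is continuous in $p_L$ by the maximum theorem. So $b_A(p_L)=zg$ is a continuous best response. The map $b_L\circ b_A:I\to I$ has a fixed point, which gives an equilibrium.

*Part (c).* Take $g\equiv1$, $f(u)=(1-u)/100$, and $L=1.0101$, with zero costs and commission. The externality bound of [1] holds because $g'=0$. Condition (4) reads $R''\le-1$ and $-2\le-1$, and it holds by (10).

By part (a), any equilibrium is active. Put $D=Q-1=10^{-4}+u/50\le0.0201$. Lemma 2 gives
$$z=\frac{uD}{1+2D},\qquad x=u\left(\frac12+\frac{10^{-4}}{2D}+\frac1{1+2D}\right).$$
So $x\le2u$, which gives $u\ge1/3$ and $D>1/150$. Then $x\le1.51u$, so $u>0.398$. The licensee earns $x^2D<0.363D$.

By charging $p_L=p_A=z$ instead, it obtains a share of at least $1-z$. It then earns at least $z(1-z)>0.37D$, a contradiction. ∎

### F. Proof for Theorem 4: The Bound

We may assume $x>0$. By (2), $u(H-g)=p_L-zg=m+c_L+w-zg$. Using (8), $\alpha<1$, and $c_A\le c_L$, we get
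$$u(H-g)\ge(1-\delta)m-G(\beta-\alpha).$$
Since $u>0$ and $g<Q$, we have $G(\beta-\alpha)=y\beta(g/Q)(Q-K)<u(Q-K)$. Together with (7), this gives
$$u(H-g)>\big((1-\delta)x-u\big)(Q-K).$$
If $(1-\delta)x>u$, then (6) yields $u>\big((1-\delta)x-u\big)x$. Otherwise the same inequality is trivial. Substituting $u=1-x$ gives $(2-\delta)x^2<1$. ∎

### G. Examples for Theorems 2 and 4

#### 1) A limit game

Let $w=0$. Consider markets satisfying $\mathrm C(1)$ in which $(H-1)/\varepsilon\to h$ and $(g-1)/\varepsilon\to\gamma$ in $C^2[0,1]$ as $\varepsilon\to0$. Assume that
$$\psi(u)=u\,(h(u)-\gamma(u))$$
is concave, with $\psi'>0$ on $[0,1)$. Write $(p_L,p_A,c_L,c_A)=\varepsilon\,(p,q,a_L,a_A)$ and divide the payoffs by $\varepsilon$. Having dropped the factor $1-\delta$, we may also allow $\delta=1$.

For bounded $(p,q)$, (2) gives $z\le\varepsilon q/g\to0$. If $y>0$, it gives $p-q\ge u(H-g)/\varepsilon$, with equality when $u<1$. If $y=0$, then $u=z$ and the reverse inequality holds. Hence $u$ and $y$ converge uniformly to the solution of $\psi(u)=p-q$, truncated to $[0,1]$.

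Near prices with $q>0$ and $0<u<1$, the convergence is in $C^2$, by the implicit function theorem. Deviations can be confined to a bounded set, because a price far above the rival's gives no sales and a constant payoff.

In the limit, the licensee maximizes $(1-u)(q+\psi(u)-a_L)$, which is strictly concave in $u$. The database maximizes $su-u\psi(u)$, where $s=p-a_A-\delta(p-a_L)$. The first-order conditions are $p-a_L=(1-u)\psi'$ and $s=(u\psi)'$. They imply $q>0$, and they reduce to
$$a_L-a_A+(1-\delta)(1-u)\psi'(u)=(u\psi)'(u). \tag{18}$$
Their Jacobian is nonsingular at a simple root of (18) in $(0,1)$.

Call an active equilibrium *regular* if this Jacobian is nonsingular and each price is the unique best response, with a negative second derivative. A regular equilibrium persists under payoff perturbations that are uniformly small and locally $C^2$-small. Indeed, the first-order conditions keep a nearby solution. Local strict concavity excludes nearby deviations, and a uniform payoff gap excludes the others.

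#### 2) Sharpness in Theorem 4

Take zero costs, $H\equiv1$, and $g(y)=1/(1+\varepsilon\exp(-y))$ with $\varepsilon<1$. Then $g$ is increasing and concave, and $g'/g=1-g$. So $\mathrm C(1)$ holds, and $\psi(u)=u\exp(-u)$.

Equation (18) becomes $(2-\delta)(1-u)^2=1$. It has the simple root
$$u^*=1-(2-\delta)^{-1/2}\in(0,0.3).$$

It remains to check the database's global optimality. The function $u\psi=u^2\exp(-u)$ is strictly convex on $[0,2-\sqrt2]$ and concave on $[2-\sqrt2,1]$. At $u=1$, its tangent from $u^*$ lies below its tangent from $0.3$, whose value there is $0.447\exp(-0.3)<0.34<\exp(-1)$. So the tangent from $u^*$ lies strictly below $u\psi$ on $[0,1]\setminus\{u^*\}$.

The limit equilibrium is therefore regular. For small $\varepsilon$ the PCG has an equilibrium, and its share $x$ tends to $1/\sqrt{2-\delta}$. ∎

To see that the cost hypothesis is needed, take $H\equiv1+\varepsilon$, $g\equiv1$, $\delta=a_L=0$, and $a_A<1$. Then $\psi(u)=u$, and (18) gives a regular equilibrium with $x=(2+a_A)/3$.

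#### 3) Two active equilibria for $\delta$ near $1$

Let $\phi(y)=y^2-3.2y+3.82$, and take
$$H(u)=1+\varepsilon u/10,\qquad g(y)=H(y)-\varepsilon\phi(y),\qquad a_A=0.$$
On $[0,1]$ we have $0<g'/\varepsilon=3.3-2y<\phi(y)$ and $g''<0$. So Assumption 1 and $\mathrm C(1)$ hold for small $\varepsilon$. The function $\psi=u\phi(u)$ is increasing and concave. With $s_0=2.016$,
$$u\psi(u)-s_0u=(u-0.7)^2(u-0.9)^2-0.63^2. \tag{19}$$

First let $\delta=1$, so that $s=a_L$. At $a_L=s_0$, equation (18) has the simple roots $0.7$ and $0.9$, with $p=2.259$ and $p=2.065$ respectively.

Fix a small closed interval of values $a_L$ around $s_0$, and then a small $\varepsilon$. The first-order conditions have two nearby solutions $E^-$ and $E^+$, continuous in $a_L$, with leasing prices $p^->p^+$. At both, the Jacobian is nonsingular, the second-order conditions are strict, and the licensee's price is its unique best response.

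For $p\in[2.05,2.3]$, identity (19) shows that the database has one local maximum near $u=0.7$ and one near $u=0.9$. Every global maximum is one of these two. Let $W(p)$ be the value of the second minus the value of the first.

By the envelope theorem, each local maximum value has derivative $(G-\tau)/Q+1-u$ in $p$. Along a curve of constant $p_L$ we have $dG/du=Q$, so
$$\frac{d}{du}\left[\frac{G-\tau}{Q}+1-u\right]=-\frac{(G-\tau)\,Q'}{Q^2}.$$
Between the two maxima, $Q'=\varepsilon/5>0$, $G>1/2$, and $\tau=O(\varepsilon)$, so this derivative is negative. Hence $W$ is strictly decreasing, and $W(p^-)<W(p^+)$.

In the limit game, $W$ does not depend on $p$ and has the sign of $a_L-s_0$. By the intermediate value theorem, some $a_L$ in our interval gives $W(p^-)+W(p^+)=0$. For this cost,
$$W(p^-)<0<W(p^+).$$
So the database's price is its unique best response at both $E^-$ and $E^+$. Both are regular active equilibria, and they persist for all $\delta<1$ close enough to $1$. ∎

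## References

[1] Y. Luo, L. Gao, and J. Huang, "An integrated spectrum and information market for green cognitive communications," arXiv:1603.04982, 2016.

[2] Y. Luo, L. Gao, and J. Huang, "HySIM: A hybrid spectrum and information market for TV white space networks," *IEEE INFOCOM*, 2015; arXiv:1501.02478.

[3] Y. Luo, L. Gao, and J. Huang, "MINE GOLD to deliver green cognitive communications," arXiv:1509.03992, 2015.

[4] S. Ren, J. Park, and M. van der Schaar, "User subscription, revenue maximization, and competition in communications markets," arXiv:1008.5367, 2010.

[5] N. Singh and X. Vives, "Price and quantity competition in a differentiated duopoly," *RAND Journal of Economics*, vol. 15, no. 4, 1984.

[6] X. Wauthy, "Quality choice in models of vertical differentiation," *Journal of Industrial Economics*, vol. 44, no. 3, 1996.

[7] C. Benassi, A. Chirco, and C. Colombo, "Beyond the uniform distribution: Equilibrium prices and qualities in a vertically differentiated duopoly," Quaderno DEM 15/2015, University of Ferrara, 2015.

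[8] P. Baake and A. Boom, "Vertical product differentiation, network externalities, and compatibility decisions," *International Journal of Industrial Organization*, vol. 19, 2001.

[9] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, no. 1, 1991.

[10] D. M. Topkis, *Supermodularity and Complementarity*, Princeton University Press, 1998.

[11] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, no. 6, 1990.

[12] B. Chen, J. Jiang, and S. Jasin, "Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy," arXiv:2601.18117, 2026.

[13] C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, "On Hotelling's 'Stability in competition'," *Econometrica*, vol. 47, no. 5, 1979.
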